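# Near-Optimal Convergence of Local Methods for Over-Parameterized Models with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized models can fit all of their training data at once. For smooth convex losses of this kind, Qin, Etesami and Uribe proved that Local SGD with $n$ nodes, $R$ rounds and $K$ local steps has error $O(1/((1+cK)R))$, where $c\in[0,1]$ measures the similarity of the nodes. Under the same assumptions and the same gradient and communication budgets, we obtain the error
$$O\Big(\frac1{1+cK}\Big(\frac{\log(2\min\{n,R\})}{R^2}+\frac1{nR}\Big)\Big).$$
The method uses server momentum and revisits samples within a round. We also prove lower bounds for all randomized algorithms. With $T=KR$ and $n\ge2$, the minimax rate is
$$\frac1{nT}+\min\Big\{\frac1{R^2},\ \frac1{cKR^2}+\frac1{cnT}\Big\}$$
up to powers of $\log n$, and up to absolute constants when $R\ge n\log_2(2n)$. For identical nodes, our bound removes a factor $\log T$ from the best known statistical term.

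## 1 Introduction

When training data are spread over many nodes, communication often costs more than computation. Local SGD, also called Federated Averaging (McMahan et al., 2017), saves communication by letting each node take $K$ stochastic gradient steps between averaging steps.

Qin et al. (2022) studied this method for models that *interpolate* the data, so that one point minimizes every sample loss. For convex $L$-smooth losses, $K\ge2$ and initial distance $B$, their main theorem bounds the error by
$$\frac{2KLB^2}{cKT+2(1-c)T}=\Theta\Big(\frac{LB^2}{(1+cK)R}\Big).\tag{1}$$
Thus local steps help when the nodes are similar. However, (1) does not improve with $n$ and is not accelerated in $R$. Accelerated Minibatch SGD has both features, but its $1/R^2$ term does not improve with $K$. We show that the three gains can be combined on heterogeneous data, and we determine how far.

### 1.1 Related Works

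Woodworth and Srebro (2021) gave the optimal minibatch rate under interpolation, which here reads $O(LB^2(1/R^2+1/(nT)))$. Patel et al. (2024) showed that a shared minimizer alone does not make local steps useful: Local SGD can have error $\Omega(LB^2/R)$, and every zero-respecting method $\Omega(LB^2/R^2)$. Under bounded variance, Patel et al. (2026) analyze Local SGD with similar Hessians, and Khaled et al. (2025) analyze server momentum for identical nodes.

The closest work is Novoselov et al. (2026), in which **all nodes have the same distribution**. When samples may be reused, their Theorem 5.1, with an unlimited sample pool and a single smoothness constant, gives
$$O\Big(LB^2\log(2T)\Big(\frac1{KR^2}+\frac1{nT}\Big)\Big),\tag{2}$$
and a lower bound that matches up to logarithms. They accelerate on the Moreau envelopes of local batches, and for quadratic objectives on a spectral surrogate. Both ideas underlie our upper bounds, and the credit for them is theirs. Earlier uses of proximal subproblems in distributed learning include Wang et al. (2017) and Li et al. (2024).

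We also use stochastic dual coordinate ascent (Shalev-Shwartz and Zhang, 2013), inexact lower models (Devolder et al., 2014), leave-one-out stability (Bousquet and Elisseeff, 2002), and multilevel Monte Carlo (Giles, 2008), which Asi et al. (2021) applied to proximal points.

### 1.2 Contributions and Organization

- We improve (1) by a factor of order $\min\{n,\,R/\log(2\min\{n,R\})\}$ for every $c$. For example, if $c\in(0,1)$ is constant and $n=K=R$, the earlier bounds give $R^{-2}$ and ours gives $R^{-3}\log R$.
- For identical nodes, we remove the logarithm from the second term of (2) and make the one on the first term independent of $K$.
- We prove lower bounds that match up to powers of $\log n$ for all $n\ge2$, $K$, $R$ and $c$. The term $1/(cnT)$ appears to be new: with few rounds, heterogeneity raises the statistical error itself.
- Our upper bounds need only a weaker form of similarity, which can be informative when $c=0$. We also extend (1) to this form for unmodified Local SGD.

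**Table 1.** Error divided by $LB^2$, up to constants, with $m=\min\{n,R\}$.

| Nodes | Samples | Rate | Reference |
|---|---|---|---|
| $c$-similar | fresh | $\frac1{(1+cK)R}$ | Qin et al. (2022) |
| arbitrary | fresh | $\frac1{R^2}+\frac1{nT}$ | Woodworth and Srebro (2021) |
| identical | reused | $\frac{\log(2T)}K\big(\frac1{R^2}+\frac1{nR}\big)$ | Novoselov et al. (2026) |
| $c$-similar | reused | $\frac1{1+cK}\big(\frac{\log(2m)}{R^2}+\frac1{nR}\big)$ | **Theorem 1** |
| $c$-similar, quadratic | fresh | $\frac1{1+cK}\big(\frac1{R^2}+\frac1{nR}\big)$ | **Theorem 2** |

Section 2 states the problem. Section 3 gives the algorithm, its rates and the lower bounds. Section 4 lists what remains open. Deferred proofs are in Appendix A.

## 2 Problem Formulation

The nodes $i\in[n]$ minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d.$$

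**Assumption 1 (Convexity and smoothness).** Every $f_i(\cdot,\xi)$ is convex and $L$-smooth.

**Assumption 2 (Interpolation).** There is $x^*$ with $\nabla f_i(x^*,\xi)=0$ for all $i$ and $\xi$.

Subtracting constants, we take $f_i(x^*,\xi)=0$. All losses are then nonnegative, and $f(x)$ is the error at $x$. The initial point satisfies $\|x_0-x^*\|\le B$. For points $x_1,\dots,x_n$, we write $\bar x$ for their mean.

**Definition 1 (Qin et al., 2022).** The problem is *$c$-similar*, for $c\in[0,1]$, if $\frac1n\sum_if_i(x_i)\ge cf(\bar x)$ for all $x_1,\dots,x_n$.

By Jensen's inequality, this holds if $f_i\ge cf$ for every $i$. Our upper bounds use the following relaxation.

**Definition 2.** $L_K$ is the least nonnegative number such that, for all $x_1,\dots,x_n$,
$$f(\bar x)\le\frac{L_K}n\sum_{i=1}^n\Big(\frac KLf_i(x_i)+\|x_i-\bar x\|^2\Big).\tag{3}$$

Apart from the trivial case $f\equiv0$, every $c$-similar problem satisfies
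$$\frac LK\le L_K\le\frac{3L}{1+cK}.\tag{4}$$
For the first inequality, take all $x_i$ equal. For the second, average the bound $f_i(\bar x)\le2f_i(x_i)+L\|x_i-\bar x\|^2$ of Proposition 4 and add $K$ times the inequality of Definition 1.

The relaxation is strict. Suppose $f_i=g+h_i$, where all terms are convex and nonnegative and each $h_i$ is $\nu$-smooth. Jensen's inequality for $g$ and Proposition 4 for $h_i$ give $L_K\le\max\{2L/K,\nu\}$. Here the nodes may have different solution sets, and Definition 1 may hold only with $c=0$.

An *algorithm* runs for $R$ rounds. In each round every node makes $K$ adaptive queries, and then the nodes communicate. A query of node $i$ returns $\nabla f_i(x,\xi)$ at a point $x$ of its choice, where $\xi$ is either a fresh sample or one that this node drew before. Samples are observed only through these gradients, and every evaluation counts toward $K$.

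## 3 Convergence of Accelerated Local SGD

A *plain run* of node $i$ from $y$ consists of $K$ SGD steps with fresh samples:
$$z_0=y,\qquad z_{k+1}=z_k-\tfrac1{2L}\nabla f_i(z_k,\xi_k).$$

A *corrected run* from $y$ draws $b$ fresh samples $\xi_1,\dots,\xi_b$ and sets $z=y$ and $a_1=\dots=a_b=0$. Each step picks $j\in[b]$ uniformly and performs
$$w=\nabla f_i(z,\xi_j)-a_j,\qquad z\leftarrow z-\tfrac1{2L}w,\qquad a_j\leftarrow a_j+\tfrac12w.$$
The first visit to a sample is thus an ordinary SGD step. An *epoch* is $6b$ steps, and $g^{(e)}$ denotes $y-z$ after $e$ epochs. In particular, $g^{(0)}=0$.

> **Algorithm 1 (Accelerated Local SGD).** Input: $x_0$ and an integer $M\in[R]$.
>
> 1. Set $v_0=x_0$ and $s_r=\min\{r,M\}$ for $r\ge0$.
> 2. For $r=1,\dots,R$, set
> $$y_r=\frac{s_{r-1}^2x_{r-1}+16s_rv_{r-1}}{s_{r-1}^2+16s_r}.$$
> If $r<R$, each node computes a message at $y_r$. With $g_r$ the mean message, set $x_r=y_r-g_r$ and $v_r=v_{r-1}-\frac{s_r}{32}g_r$.
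> 3. Set $\hat y=\sum_{r=1}^Rs_ry_r\big/\sum_{r=1}^Rs_r$.
> 4. In round $R$, node $i$ makes a plain run from $\hat y$ and sends $\hat z_i=\frac1K\sum_{k<K}z_k$. Output $\hat x=\frac1n\sum_i\hat z_i$.

Let $J\in\{1,2,4,\dots\}$ be the least power of two with $2^J\ge m$, where $m=\min\{n,R\}$. Then $J\le2\log_2(2m)$. We use three kinds of message at a point $y$, each a single vector in $\mathbb R^d$.

- **Multilevel**, for $K\ge24J$. Take $b=\lfloor K/(24J)\rfloor$. For each $l=0,\dots,\log_2J$, average the difference $g^{(2^l)}-g^{(\lfloor2^{l-1}\rfloor)}$ over $\lceil J4^{-l}\rceil$ corrected runs. All runs are independent. Send the sum of these averages.
- **Plain.** Send $y-z_K$ from a plain run.
- **Minibatch.** Send $\frac1{KL}\sum_{k=1}^K\nabla f_i(y,\xi_k)$, with fresh samples.

The multilevel message takes at most $\sum_l2^l(J4^{-l}+1)\le4J$ epochs, hence at most $K$ gradient evaluations.

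### 3.1 Convergence Rate Analysis

**Theorem 1 (General convex functions).** *Let Assumptions 1 and 2 hold. If $K\ge24J$, run Algorithm 1 with multilevel messages and $M=\min\{R,nJ\}$. Otherwise, use minibatch messages and $M=\min\{R,nK\}$, and output $\hat x=\hat y$. Then*
$$\mathbb Ef(\hat x)\le10^5L_KB^2\max\Big\{\frac J{R^2},\frac1{nR}\Big\}.$$
*In particular, for a $c$-similar problem,*
$$\mathbb Ef(\hat x)\le\frac{3\cdot10^5LB^2}{1+cK}\max\Big\{\frac{2\log_2(2m)}{R^2},\frac1{nR}\Big\}.\tag{5}$$

The algorithm does not need to know $c$, $L_K$ or $B$. The constants are not optimized. For minibatch messages and any $K$, the proof also recovers the known bound
$$\mathbb Ef(\hat y)\le64LB^2\max\{1/R^2,\,1/(nT)\}.\tag{6}$$

For quadratic objectives, neither sample reuse nor the logarithm is needed. The next result extends the upper bound in Theorem 3.3 of Novoselov et al. (2026) to heterogeneous data.

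**Theorem 2 (Quadratic functions).** *Let Assumptions 1 and 2 hold, and let every $f_i$ be quadratic. Algorithm 1 with plain messages and $M=m$ satisfies $\mathbb Ef(\hat x)\le768L_KB^2/(mR)$.*

Definition 2 also strengthens (1) with no change to the algorithm.

**Theorem 3 (Unmodified Local SGD).** *Let Assumptions 1 and 2 hold. Let $\bar x^t$ be the mean of the local iterates of Local SGD with stepsize $1/(2L)$. Then $\mathbb Ef\big(\frac1T\sum_{t<T}\bar x^t\big)\le6L_KB^2/R$.*

Some change is needed to reach (5). If every sample loss is $Lx^2/(8T)$ and $x_0=B$, Local SGD with stepsize at most $2/L$ stays in $[B/2,B]$. Its error is then at least $LB^2/(32T)$ for every $n$.

### 3.2 Lower Bounds for the Convergence Rate

Let $n\ge2$, $x_0=0$ and $\lambda=\log_2(2n)$, and read $1/0$ as $\infty$. Define
$$\mathfrak M=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb Ef(\hat x).$$
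The problems satisfy Assumptions 1 and 2, are $c$-similar, and have $\|x^*\|\le B$. The algorithms may be randomized, with no restriction on their query points, messages or computation.

**Theorem 4 (Lower bound).**
$$\mathfrak M\ge10^{-6}LB^2\max\Big\{\frac1{nT},\ \ \frac1{\lambda^2R^2}\min\Big\{1,\frac\lambda{cK}\Big\},\ \ \min\Big\{\frac1{R^2},\frac1{cnT}\Big\}\Big\}.$$

**Corollary 1 (Minimax rate).** *Let*
$$\mathcal E=LB^2\Big(\frac1{nT}+\min\Big\{\frac1{R^2},\frac1{cKR^2}+\frac1{cnT}\Big\}\Big).$$
*Then $\mathfrak M=\Omega(\mathcal E/\lambda^2)$ and $\mathfrak M=O(\lambda\mathcal E)$. If $R\ge n\lambda$, then $\mathfrak M=\Theta(\mathcal E)$.*

*Proof.* For the upper bound, take the better of (5) and (6). For the lower bound, use Theorem 4 and $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. If $R\ge n\lambda$, then $\lambda/(cKR^2)\le1/(cnT)$, so the terms with logarithms can be dropped from both bounds. ∎

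We prove Theorem 4 with three instances. Their coordinates are hidden in a larger space, in the manner of Nemirovski and Yudin (1983).

Let $\Pi_k$ set all coordinates after the $k$th to zero. A *template* is a problem on $\mathbb R^{N'}$ satisfying Assumptions 1 and 2, with a minimizer $u^*$ of norm at most $B$, together with a number $\epsilon>0$. Each sample loss $\phi$ carries a set $Z\subseteq\{0,\dots,N'\}$ containing $N'$ such that, for $k\in Z$,
$$\phi(u)\ge\phi(\Pi_ku)\ \text{ for all }u,\quad\text{with equality if }|u_j|\le\epsilon\text{ for all }j>k.\tag{7}$$

Given $\sigma\in[D]^{N'}$, define $U:\mathbb R^{N'\times D}\to\mathbb R^{N'}$ by $(Uw)_j=w_{j,\sigma_j}$. The *lift* of $\phi$ is
$$\tilde\phi(x)=\min_{\|w\|\le B}\Big\{\phi(Uw)+\frac L2\|w-x\|^2\Big\}.\tag{8}$$

In a *truncated run* of an algorithm, each node has a counter that starts at $0$. When the node queries a sample, its counter moves to the least $k\in Z$ not below its current value. The reply is the gradient of the lift of $\phi\circ\Pi_k$. After each round, all counters are raised to their maximum.

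**Lemma 1.** *Suppose that a template and an index $N\le N'$ satisfy the following.*

1. *Either all nodes have the same law of sample losses, or $f_i\ge2cf$ for all $i$.*
2. *$f(u)\ge\Delta$ whenever $|u_N|\le\epsilon$.*
3. *For all $D$ and $\sigma$, the truncated run of every algorithm ends with counter below $N$ with probability at least $1/2$.*

*Then $\mathfrak M\ge\Delta/8$.*

The proof is in Appendix A.5. The first instance is the standard rare-sample example.

**Proposition 1.** $\mathfrak M\ge LB^2/(128nT)$.

*Proof.* Take $N=N'=1$, $\epsilon=B/2$ and $p=1/(2nT)$. At every node, the sample loss is $\frac L2(u-B)^2$ with probability $p$, with $Z=\{1\}$. Otherwise it is zero, with $Z=\{0,1\}$. With probability at least $1/2$, no nonzero loss is drawn. Apply Lemma 1 with $\Delta=pLB^2/8$. ∎

The second instance combines the odd–even chain of Arjevani and Shamir (2015) with rarely visible links (Woodworth et al., 2021; Novoselov et al., 2026).

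**Proposition 2.** $\mathfrak M\ge10^{-6}\dfrac{LB^2}{\lambda^2R^2}\min\Big\{1,\dfrac\lambda{cK}\Big\}$.

*Proof.* Set
$$N=N'=\lceil7\lambda R\rceil,\quad\theta=\frac B{\sqrt N},\quad\epsilon=\frac\theta{6N},\quad p=\frac14\min\Big\{1,\frac\lambda K\Big\},\quad\omega=\frac L4\min\Big\{1,\frac p{2c}\Big\}.$$
With the convention $u_0=\theta$, define the links $\ell_j(u)=\frac12(u_{j-1}-u_j-2\epsilon)_+^2$ and their sum $Q=\sum_{j=1}^N\ell_j$.

If $c\le1/2$, node $i$ *owns* the links $j\equiv i\pmod2$. If $c>1/2$, no link is owned. A sample loss is $\sum_j\beta_j\ell_j$. An owned link has $\beta_j=\omega$. Each other link independently has $\beta_j=L/4$ with probability $p$, and $\beta_j=0$ otherwise. These losses are convex and $L$-smooth, and vanish at $u^*=(\theta,\dots,\theta)$. Property (7) holds for $Z=\{k<N:\beta_{k+1}=0\}\cup\{N\}$.

*Condition 1.* If $c>1/2$, the nodes are identical. Otherwise $f\le\omega Q$, so $f_i\ge\frac{pL}4Q\ge2c\omega Q\ge2cf$.

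*Condition 2.* Each parity class contains at least $n/3$ nodes, so $f\ge\omega Q/3$ when $c\le1/2$. When $c>1/2$, we have $f=\frac{pL}4Q\ge\omega Q$. If $|u_N|\le\epsilon$, then $\sum_j(u_{j-1}-u_j-2\epsilon)\ge\theta/2$, and Cauchy–Schwarz gives $Q(u)\ge B^2/(8N^2)$. So we may take $\Delta=\omega B^2/(24N^2)$.

*Condition 3.* A query that ends with counter $k<N$ involves only the weights $\beta_1,\dots,\beta_{k+1}$ of its sample, and the last of these is zero. Counters never decrease. Hence a random weight beyond the current counter is either unexamined or known to be zero.

Given the past, the number $G$ of non-owned links passed in one query therefore satisfies $\Pr(G\ge t)\le p^t$. Thus $\mathbb E2^G\le1+p/(1-2p)\le1+2p$. Let $G_i$ be the total for node $i$ in one round. Jensen's inequality gives
$$\mathbb E\max_iG_i\le\log_2\big(n(1+2p)^K\big)\le\lambda-1+3pK.$$
Owned links are not adjacent, so the counter grows by at most $1+2\max_iG_i$ in a round. This is at most $3.5\lambda$ in expectation. Markov's inequality gives condition 3.

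Finally, apply Lemma 1 with $N\le8\lambda R$ and $\omega\ge\frac L{32}\min\{1,\lambda/(cK)\}$. ∎

The third instance gives the new term. Its nodes are $c$-similar only because of a sample that is too rare to be seen.

**Proposition 3.** $\mathfrak M\ge2^{-13}LB^2\min\{1/R^2,\,1/(cnT)\}$.

*Proof.* For $c>1/4$ this follows from Proposition 1, so let $c\le1/4$. Set $N=R+1$, $N'=2N$ and
$$\theta=\frac B{\sqrt{2N}},\quad\epsilon=\frac\theta{32N},\quad p=\frac1{2nT},\quad\gamma=L\theta\min\Big\{\frac1{8N},\frac{Np}{16c}\Big\}.$$
Let $u^*=(\theta,\dots,\theta)$, and again let the coordinate with index $0$ equal $\theta$. For $\pi\in\{0,1\}$, define
$$\mathcal C=\{v\in[-\epsilon,\theta]^{2N}:v_j\le v_{j-1}+2\epsilon\text{ for all }j\},$$
$$\psi_\pi(v)=\Big(\sum_{j\in[N],\ j\equiv\pi\ (\mathrm{mod}\ 2)}(v_{j-1}-v_j-2\epsilon)_+-\frac\theta4\Big)_+,$$
$$\phi_\pi(u)=\min_{v\in\mathcal C}\Big\{\gamma\psi_\pi(v)+\frac L2\|v-u\|^2\Big\}.$$
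At node $i$, the sample loss is $\frac L2\|u-u^*\|^2$ with probability $p$, with $Z=\{2N\}$. Otherwise it is $\phi_\pi$ for $\pi\equiv i$, with $Z=\{k<N:k\equiv\pi\}\cup\{2N\}$. All these losses are convex, $L$-smooth and nonnegative, and vanish at $u^*$.

*Property (7).* Let $k<N$ and $k\equiv\pi$, so that the term $j=k+1$ is absent from $\psi_\pi$. For $v\in\mathcal C$, we have $\Pi_kv\in\mathcal C$ and $\psi_\pi(\Pi_kv)\le\psi_\pi(v)$. Since $\Pi_k$ is nonexpansive, $\phi_\pi(\Pi_ku)\le\phi_\pi(u)$.

Now suppose $|u_j|\le\epsilon$ for $j>k$. For $v\in\mathcal C$, put $v'=(v_1,\dots,v_k,u_{k+1},\dots,u_{2N})$. Then $v'\in\mathcal C$, $\psi_\pi(v')\le\psi_\pi(v)$ and $\|v'-u\|\le\|v-\Pi_ku\|$. This gives the reverse inequality.

*Condition 1.* Let $v\in\mathcal C$ and $t=(\theta-v_N-2N\epsilon)_+$. Each of the last $N$ coordinates of $v$ is at most $v_N+2N\epsilon$, so $\|v-u^*\|^2\ge Nt^2$. Also $0\le(v_{j-1}-v_j-2\epsilon)_+\le v_{j-1}-v_j+2\epsilon$. Summing over all $j\in[N]$ gives
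$$\psi_\pi(v)\le\Big(t-\frac\theta8\Big)_+\le\frac{2t^2}\theta\le\frac2{\theta N}\|v-u^*\|^2.$$
Put
$$q(u)=(1-p)\frac L2\operatorname{dist}(u,\mathcal C)^2+\frac{pL}2\|u-u^*\|^2.$$
Then $f_i\ge q$. In the definition of $\phi_\pi$, take $v$ to be the projection of $u$ onto $\mathcal C$, which is no farther from $u^*$ than $u$ is. For $c>0$ we get
$$f(u)\le q(u)+\frac{2\gamma}{\theta N}\|u-u^*\|^2\le\Big(1+\frac1{4c}\Big)q(u)\le\frac{f_i(u)}{2c}.$$
For $c=0$ there is nothing to check.

*Condition 2.* If $|u_N|\le\epsilon$, then $\psi_0(u)+\psi_1(u)\ge\theta-3N\epsilon-\theta/2\ge3\theta/8$. The terms of $\psi_\pi$ involve disjoint coordinates, so $\psi_\pi$ is $\sqrt N$-Lipschitz. Hence $\phi_\pi\ge\gamma\psi_\pi-\gamma^2N/(2L)$, and
$$f(u)\ge\frac{1-p}3\Big(\frac{3\gamma\theta}8-\frac{\gamma^2N}L\Big)\ge\frac{\gamma\theta}{16}\ge\frac{LB^2}{1024}\min\Big\{\frac1{R^2},\frac1{cnT}\Big\}.$$

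*Condition 3.* With probability at least $1/2$, no rare sample is drawn. The counter then grows by at most one per round and ends at most at $R<N$. Lemma 1 finishes the proof. ∎

Propositions 1–3 prove Theorem 4.

## 4 Conclusion

On heterogeneous interpolating problems, local steps, acceleration and a linear speedup in $n$ can be obtained together. The better of Theorem 1 and accelerated Minibatch SGD is minimax optimal up to powers of $\log n$, and up to constants once $R\ge n\log_2(2n)$.

Two questions remain. A logarithmic gap is left for smaller $R$. Also, Theorem 1 reuses samples within a round. Whether its rate is attainable for non-quadratic objectives with one gradient per sample is open even for identical nodes (Novoselov et al., 2026), and we do not settle it.

## A Proof of Theorems

### A.1 Preliminary Propositions

We use two standard facts. The conjugate $\phi^*$ of a convex $L$-smooth function is $1/L$-strongly convex. For closed proper convex $\psi$, the Moreau envelope $\min_w\{\psi(w)+\frac\mu2\|w-x\|^2\}$ is convex and $\mu$-smooth in $x$, with gradient $\mu(x-w)$ at the minimizing $w$.

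**Proposition 4.** *If $\phi\ge0$ is $L$-smooth, then*
$$\|\nabla\phi(y)\|^2\le2L\phi(y)\quad\text{and}\quad\phi(x)\le2\phi(y)+L\|x-y\|^2.$$
*If $h$ is $1$-smooth and $h(u)\ge h(y)-\tau+\langle g,u-y\rangle$ for all $u$, then $\|g-\nabla h(y)\|^2\le2\tau$.*

*Proof.* The first claim is the smoothness upper bound at $y-\nabla\phi(y)/L$. The second follows from that upper bound at $x$, Young's inequality and the first claim. For the third, compare the upper and lower bounds on $h$ at $u=y+g-\nabla h(y)$. ∎

**Proposition 5.** *In a plain run, conditionally on the past and for any $u$ determined by the past,*
$$\mathbb E\|z_{k+1}-u\|^2\le\|z_k-u\|^2-\frac1{2L}f_i(z_k)+\frac1Lf_i(u).\tag{9}$$

*Proof.* Expand the square. By convexity, the cross term is at most $(f_i(u)-f_i(z_k))/L$. By Proposition 4, the squared step has mean at most $f_i(z_k)/(2L)$. ∎

### A.2 Proof of Theorem 1

We first analyze the server on an abstract surrogate $H$. The lemma tolerates a relative error of order $1/M$ in the lower model. This is why $J$ need not grow with $R$ for fixed $n$.

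**Lemma 2.** *Let $H\ge0$ be convex and $1$-smooth, with $H(x^*)=0$. Suppose that, given the past, the mean message $g$ at any point $y$ has expectation $\bar g$ and satisfies*
$$H(u)\ge(1-\delta)H(y)+\langle\bar g,u-y\rangle\ \text{ for all }u,\qquad\mathbb E\|g-\bar g\|^2\le\rho H(y),\tag{10}$$
*where $0\le\delta\le1/(8M)$ and $\rho\le9/(2M)$. Then $\mathbb EH(\hat y)\le64B^2/(MR)$.*

*Proof.* For the analysis, define $x_R$ and $v_R$ by one further update. Put $A_r=s_r^2/512$ and $\alpha_r=s_r/32$. Then
$$\alpha_r^2/2=A_r/4,\qquad\alpha_r(y_r-v_{r-1})=A_{r-1}(x_{r-1}-y_r).$$
Condition on the past before round $r$. By Proposition 4, $\|\bar g-\nabla H(y_r)\|^2\le2\delta H(y_r)$. Young's inequality then gives $-\langle\nabla H(y_r),\bar g\rangle\le-\frac34\|\bar g\|^2+2\delta H(y_r)$. By smoothness,
$$\mathbb EH(x_r)\le\Big(1+2\delta+\frac\rho2\Big)H(y_r)-\frac14\|\bar g\|^2.$$
Applying (10) at $u=x^*$ and at $u=x_{r-1}$ gives
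$$\alpha_r\langle\bar g,x^*-v_{r-1}\rangle\le A_{r-1}H(x_{r-1})-(1-\delta)(A_{r-1}+\alpha_r)H(y_r).$$
Expanding the update of $v_r$ gives
$$\tfrac12\mathbb E\|v_r-x^*\|^2\le\tfrac12\|v_{r-1}-x^*\|^2+\alpha_r\langle\bar g,x^*-v_{r-1}\rangle+\frac{A_r}4\big(\|\bar g\|^2+\rho H(y_r)\big).$$
Let $\Psi_r=A_rH(x_r)+\frac12\|v_r-x^*\|^2$. When the three inequalities are combined, the terms in $\|\bar g\|^2$ cancel:
$$\mathbb E\Psi_r-\Psi_{r-1}\le\Big[A_r-A_{r-1}+A_r\Big(3\delta+\frac{3\rho}4\Big)-(1-\delta)\alpha_r\Big]H(y_r).$$
Since $s_r\le M$ and $s_r^2-s_{r-1}^2\le2s_r$, the bracket is at most
$$\frac{s_r}{512}\Big(2+\frac38+\frac{27}8-14\Big)\le-\frac{s_r}{64}.$$
Summing gives $\sum_rs_r\mathbb EH(y_r)\le32B^2$. As $s_r\ge rM/R$, we have $\sum_rs_r\ge MR/2$. Jensen's inequality concludes the proof. ∎

Next we define the surrogate. For a batch $S=(\xi_1,\dots,\xi_b)\sim\mathcal D_i^b$, write $\phi_j=f_i(\cdot,\xi_j)$ and set
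$$h_S(y)=\min_u\Big\{\frac1L\sum_{j=1}^b\phi_j(u)+\frac12\|u-y\|^2\Big\},\qquad H_i=\mathbb E_Sh_S,\qquad H=\frac1n\sum_iH_i.\tag{11}$$
These functions are convex, $1$-smooth and nonnegative, and vanish at $x^*$.

**Lemma 3.** *A corrected run of node $i$ from $y$ satisfies, for all $e\ge0$ and all $u$,*
$$H_i(u)\ge(1-16^{-e})H_i(y)+\langle\mathbb Eg^{(e)},u-y\rangle,\qquad\mathbb E\|g^{(e)}-\nabla h_S(y)\|^2\le2\cdot16^{-e}H_i(y).$$

*Proof.* We follow the dual ascent argument of Shalev-Shwartz and Zhang (2013). Fix $S$. Throughout the run, $g:=y-z=\frac1L\sum_ja_j$. Define
$$\Lambda=-\frac1L\sum_j\phi_j^*(a_j)+\frac12\|y\|^2-\frac12\|z\|^2.$$
Initially $\Lambda=0$, because $\phi_j^*(0)=-\min\phi_j=0$. Replacing each $\phi_j$ in (11) by its minorant $\langle a_j,\cdot\rangle-\phi_j^*(a_j)$ gives
$$h_S(u)\ge\Lambda+\langle g,u-y\rangle\quad\text{for all }u.\tag{12}$$

Consider a step with index $j$. Since $a_j+w=\nabla\phi_j(z)$, strong convexity gives
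$$\phi_j^*(a_j+w/2)\le\tfrac12\phi_j^*(a_j)+\tfrac12\big(\langle a_j+w,z\rangle-\phi_j(z)\big)-\frac{\|w\|^2}{8L}.$$
The term $-\frac12\|z\|^2$ changes by $\langle w,z\rangle/(2L)-\|w\|^2/(8L^2)$. Hence $\Lambda$ increases by at least
$$\frac1{2L}\big(\phi_j(z)+\phi_j^*(a_j)-\langle a_j,z\rangle\big).$$
The mean of this quantity over $j$ is
$$\frac1{2b}\Big(\frac1L\sum_j\phi_j(z)+\frac12\|z-y\|^2-\Lambda\Big)\ge\frac{h_S(y)-\Lambda}{2b}.$$
So the gap $h_S(y)-\Lambda$, which is nonnegative by (12), contracts in expectation by $1-1/(2b)$ per step. As $(1-1/(2b))^{6b}<1/16$, its mean after $e$ epochs is at most $16^{-e}h_S(y)$.

Taking expectations in (12) proves the first claim. Applying Proposition 4 to (12) before taking expectations proves the second. ∎

**Lemma 4.** *Multilevel messages satisfy (10) with $\delta=16^{-J}$ and $\rho=25/(6nJ)$.*

*Proof.* The expectations of the levels telescope to $\mathbb Eg^{(J)}$. Lemma 3, averaged over the nodes, gives the value of $\delta$.

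At level $l$, put $e=\lfloor2^{l-1}\rfloor$. Then $e\ge l$ and $2^l\ge e+1$. Both terms of the difference come from the same batch, so Lemma 3 and Minkowski's inequality give
$$\mathbb E\|g^{(2^l)}-g^{(e)}\|^2\le2(4^{-e}+4^{-e-1})^2H_i(y)\le\tfrac{25}8\,16^{-l}H_i(y).$$
By independence, the message of node $i$ has variance at most
$$\sum_l\frac{4^l}J\cdot\frac{25}8\,16^{-l}H_i(y)\le\frac{25}{6J}H_i(y).$$
Independence of the nodes gives the value of $\rho$. ∎

It remains to pass from $H$ to $f$. Using a plain run for this step avoids any factor $\log K$.

**Lemma 5.** *The average $\hat z_i$ of a plain run from $y$ satisfies*
$$\mathbb E\Big[\frac KLf_i(\hat z_i)+\|\hat z_i-y\|^2\Big]\le6\Big(\frac{4K}b+2\Big)H_i(y).$$

*Proof.* For a fixed $u$, let $\Gamma(u)=\frac KLf_i(u)+\|u-y\|^2$. Summing (9) gives
$$\frac1L\sum_{k<K}\mathbb Ef_i(z_k)\le2\Gamma(u),\qquad\mathbb E\|z_k-u\|^2\le\Gamma(u)\quad(k\le K).$$
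The second bound implies $\mathbb E\|z_k-y\|^2\le4\Gamma(u)$. By convexity, the left side of the lemma is at most $6\inf_u\Gamma(u)$.

Draw a batch $S$. Let $\Phi$ be the objective in (11), with minimizer $w$. Let $w'$ minimize $\Phi'=\Phi-\phi_b/L$. The function $\Phi'$ is $1$-strongly convex and $\nabla\Phi'(w)=-\nabla\phi_b(w)/L$. Hence $\|w-w'\|\le\|\nabla\phi_b(w)\|/L$, and Proposition 4 gives $\phi_b(w')\le4\phi_b(w)$.

The point $w'$ is independent of $\xi_b$, and the samples are exchangeable. Therefore
$$\mathbb Ef_i(w')=\mathbb E\phi_b(w')\le\frac4b\,\mathbb E\sum_j\phi_j(w)\le\frac{4L}bH_i(y).$$
Also $\|w'-y\|^2\le2\Phi'(w')\le2\Phi(w)=2h_S(y)$. Thus $\inf\Gamma\le\mathbb E\Gamma(w')\le(4K/b+2)H_i(y)$. ∎

We now combine the lemmas. The mean minimizes the sum of squared distances, so (3) gives
$$f(\hat x)\le\frac{L_K}n\sum_i\Big(\frac KLf_i(\hat z_i)+\|\hat z_i-\hat y\|^2\Big).\tag{13}$$

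Suppose $K\ge24J$. Then $16^J=2^J8^J\ge8mJ\ge8M$ and $nJ\ge M$, so Lemma 4 verifies the hypotheses of Lemma 2. Moreover, $K/b\le48J$. By (13) and Lemmas 5 and 2,
$$\mathbb Ef(\hat x)\le6\cdot194J\,L_K\cdot\frac{64B^2}{MR}\le10^5L_KB^2\max\Big\{\frac J{R^2},\frac1{nR}\Big\}.$$

Minibatch messages satisfy (10) with $H=f/L$, $\delta=0$ and $\rho=2/(nK)$, by Proposition 4. Lemma 2 then gives (6). If $K<24J$, inserting $L\le KL_K$ from (4) into (6) gives the bound of the theorem. Finally, (5) follows from (4). ∎

### A.3 Proof of Theorem 2

Let $P_i=I-\nabla^2f_i/(2L)$, so that $0\preceq P_i\preceq I$. In place of (11), take
$$H_i(y)=\tfrac12\langle y-x^*,(I-P_i^K)(y-x^*)\rangle,\qquad H=\frac1n\sum_iH_i.$$
In a plain run, $\mathbb Ez_k-x^*=P_i^k(y-x^*)$. Hence the plain message has mean $\nabla H_i(y)$.

Take expectations in the identity
$$\|y-z_k\|^2+\|y-x^*\|^2-\|z_k-x^*\|^2=2\langle y-z_k,y-x^*\rangle$$
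and use (9) with $u=x^*$. Since $I-P_i^k\preceq I-P_i^K$ for $k\le K$, we obtain
$$\mathbb E\|y-z_k\|^2+\frac1{2L}\sum_{t<k}\mathbb Ef_i(z_t)\le4H_i(y).$$
Thus (10) holds with $\delta=0$ and $\rho=4/n$. By the same inequality, the $i$th summand in (13) has conditional mean at most $12H_i(\hat y)$. Lemma 2 gives $\mathbb Ef(\hat x)\le12\cdot64\,L_KB^2/(mR)$. ∎

### A.4 Proof of Theorem 3

Consider one round started at $y$, with local iterates $z_{i,k}$ and means $\bar z_k$. Put
$$F_k=\frac1n\sum_i\mathbb Ef_i(z_{i,k}),\qquad V_k=\frac1n\sum_i\mathbb E\|z_{i,k}-\bar z_k\|^2.$$
As in Qin et al. (2022), we keep the gain from averaging. Inequality (9) with $u=x^*$ gives
$$\mathbb E\|y-x^*\|^2-\mathbb E\|\bar z_K-x^*\|^2\ge\frac1{2L}\sum_{k<K}F_k+V_K.$$
Applying (9) from step $k$ onward with $u=z_{i,k}$ gives $\mathbb E\|z_{i,K}-z_{i,k}\|^2\le\frac KL\mathbb Ef_i(z_{i,k})$. Subtracting the mean over the nodes is an orthogonal projection, so $V_k\le2V_K+\frac{2K}LF_k$. By (3),
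$$\frac1K\sum_{k<K}\mathbb Ef(\bar z_k)\le L_K\Big(\frac3L\sum_{k<K}F_k+2V_K\Big)\le6L_K\big(\mathbb E\|y-x^*\|^2-\mathbb E\|\bar z_K-x^*\|^2\big).$$
Sum over the rounds and apply Jensen's inequality. ∎

### A.5 Proof of Lemma 1

*The lifted problem is admissible.* Each lift (8) is a Moreau envelope, so it is convex and $L$-smooth. It is nonnegative and vanishes at $U^\top u^*$, which has norm at most $B$.

Let $P$ be the projection onto the ball of radius $B$. For $w$ in the ball, $\|w-x\|^2\ge\|w-Px\|^2+\|x-Px\|^2$. With Proposition 4, this gives the left inequality below. Taking $w=Px$ gives the right one:
$$\tfrac12\phi(UPx)+\tfrac L2\|x-Px\|^2\le\tilde\phi(x)\le\phi(UPx)+\tfrac L2\|x-Px\|^2.\tag{14}$$
Write $\tilde f_i$ and $\tilde f$ for the means of the lifted losses. If $f_i\ge2cf$, then (14) gives $\tilde f_i\ge c\tilde f$. Identical nodes remain identical. In both cases the lifted problem is $c$-similar.

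*Hidden coordinates are rarely hit.* Take $D\ge4N'(nT+1)B^2/\epsilon^2$, fix an algorithm, and draw $\sigma$ uniformly. In the truncated run, attach a pair $(k,w)$ to each query. Here $k$ is the updated counter and $w$ is the minimizer in (8) for $\phi\circ\Pi_k$. To the output, attach the final counter and $w=P\hat x$. Call the run *good* if $|w_{j,\sigma_j}|\le\epsilon$ for all $nT+1$ pairs and all $j>k$.

Fix $j$ and one query, or the output. Also fix the algorithm's seed, the template samples and all entries of $\sigma$ except $\sigma_j$. Suppose $k<j$ for some value of $\sigma_j$. Every reply on which this pair depends was then computed with a counter below $j$, so it does not involve $\sigma_j$. By induction over those replies, the pair $(k,w)$ is the same for every value of $\sigma_j$.

Since $\|w\|\le B$, at most $B^2/\epsilon^2$ values of $\sigma_j$ give $|w_{j,\sigma_j}|>\epsilon$. A union bound shows that the run is good with probability at least $3/4$.

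*A good run is the true run.* By (7), the objective in (8) for $\phi$ is everywhere at least the objective for $\phi\circ\Pi_k$. On a good run, the two agree at $w$. So $w$ minimizes both, and both oracles return $L(x-w)$. By induction over the queries, the true and truncated runs coincide.

With probability at least $1/4$, the run is good and its final counter is below $N$. Then $|(UP\hat x)_N|\le\epsilon$, and (14) gives $\tilde f(\hat x)\ge\Delta/2$. Hence $\mathbb E\tilde f(\hat x)\ge\Delta/8$ on average over $\sigma$, and therefore for some fixed $\sigma$. ∎
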